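# Learning DNFs and Decision Trees under Arbitrary Gaussian Copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** DNF formulas and decision trees can be learned in quasipolynomial time when the features are independent. Extending such guarantees to dependent features is a long-standing problem, and recent progress concerns mainly weak dependence. We settle the question for latent Gaussian copulas, a standard model for data that mix binary, ordinal, count and continuous variables. Under every such distribution, DNFs are PAC learnable and decision trees are agnostically learnable in quasipolynomial time from random examples. The marginals and the latent correlation matrix are unknown and unrestricted, and the matrix may be singular. Low-degree polynomials in the observed variables cannot approximate even a single conjunction in this setting. We construct a different feature space, using a relative noise stability inequality for Gaussian polytopes.

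## 1. Introduction

Many prediction rules for tabular data are assembled from conjunctions of threshold conditions. Examples include formulas in disjunctive normal form (DNFs), decision trees and tree ensembles. Without distributional assumptions, the known guarantees for learning such rules are weak. For $d$ binary features, the best known running time for polynomial-size DNFs is $2^{\tilde O(d^{1/3})}$ [18]. The same holds for agnostically learning a single conjunction [7].

Independent features are much better understood. Under the uniform distribution, DNFs can be learned in quasipolynomial time [19, 27]. The underlying polynomial approximations also give agnostic learners [15], and they extend to arbitrary product distributions [2, 11].

In applications, however, features tend to be strongly dependent and of different types. A widely used description of such data is the latent Gaussian copula model, in which each feature is a monotone function of one coordinate of a correlated Gaussian vector [8, 12, 14]. This paper asks whether quasipolynomial learning is possible throughout that family.

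Three lines of work come closest. The first concerns graphical models. Kanade and Mossel [16] asked whether uniform-distribution results transfer to rapidly mixing distributions. Chandrasekaran, Gaitonde, Moitra and Vasilyan [4] and Feng, Yang, Yu and Zhang [10] recently proved that low-degree regression learns constant-depth circuits under high-temperature conditions. A Gaussian copula need not satisfy any such condition.

The second line exploits symmetry. Feldman and Kothari [9] agnostically learn disjunctions under exchangeable distributions on the cube, with features that are not low-degree polynomials.

The third line assumes that the Gaussian vector is observed. A conjunction is then a polytope. Nazarov's surface area bound [21] leads to an agnostic learner with running time $d^{O(\varepsilon^{-4}\log d)}$ [17], recently improved to $d^{\tilde O(\varepsilon^{-2}\log d)}$ [23]. A DNF with $s$ terms requires accuracy $\varepsilon/s$ for each term, so these bounds become exponential in $s$. To our knowledge, no quasipolynomial algorithm for DNFs was known for an unrestricted correlation matrix, even with Gaussian features and known covariance.

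Our contributions are the following.

- For any $d$ directions in Gaussian space, we construct a feature space of dimension $\exp(\operatorname{polylog}(d/\varepsilon))$ that approximates, to $L^1$ error $\varepsilon$, every polytope whose facet normals are among these directions. The exponent is polylogarithmic in $1/\varepsilon$, where earlier bounds were polynomial.
- We deduce that DNFs are PAC learnable, and decision trees agnostically learnable, in quasipolynomial time under every latent Gaussian copula. There is no condition on eigenvalues, sparsity or category probabilities.
- We show that approximation by polynomials in the observed variables can require degree $d^{\Omega(1)}$, already for one conjunction and constant error.

Section 2 sets up the problem. Section 3 presents the method and its guarantees, and Section 4 gives the degree lower bound. Section 5 concludes. All proofs are in the Supplementary Materials.

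## 2. Background and model set-up

Throughout, $d\ge2$ and $\varepsilon\in(0,1/2]$. Logarithms are natural unless a base is shown, and $|\cdot|$ is the Euclidean norm. We write $\gamma$ for the standard Gaussian measure on $\mathbb R^d$. The standard normal distribution function is $\Phi$, and $\Phi_2(\cdot,\cdot;\rho)$ is its bivariate version with correlation $\rho$. The densities are $\phi$ and $\phi_2$.

**Definition 2.1 (latent Gaussian copula).** A random vector $X\in\mathbb R^d$ follows a latent Gaussian copula model if $X_j=\psi_j(Z_j)$ for all $j$, where $Z\sim N(0,\Sigma)$, the matrix $\Sigma$ is positive semidefinite with unit diagonal, and each $\psi_j$ is nondecreasing.

Step functions $\psi_j$ give binary, ordinal and count variables. Continuous and censored variables are included as well.

**Definition 2.2 (boxes and ensembles).** A *box* is a product of $d$ intervals, which may be unbounded and may or may not contain their endpoints. For $s\ge1$, the class $\mathcal G_s$ consists of all finite sums $g=\sum_i a_i\mathbf 1_{B_i}$ with boxes $B_i$ and $\sum_i|a_i|\le s$.

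We observe independent copies of $(X,Y)$, where $X$ follows Definition 2.1 and the label $Y\in\{0,1\}$ is arbitrary. The benchmark is the hinge risk

$$
\mathrm{OPT}_s=\inf_{g\in\mathcal G_s}E\,H(Y,g(X)),\qquad H(1,t)=(1-t)_+,\quad H(0,t)=t_+ .
$$

It covers three cases of interest. Splits and literals compare a single feature with a threshold.

*Case I: decision trees with arbitrary labels.* A tree with $s$ leaves is a $\{0,1\}$-valued member of $\mathcal G_s$. Its hinge risk equals its misclassification probability.

*Case II: DNFs.* If $Y$ is computed by a DNF with $s$ terms, the sum of the terms has hinge risk zero. Hence $\mathrm{OPT}_s=0$.

*Case III: forests.* If $Y$ is the strict majority of $r$ trees with $s$ leaves each, their sum minus $\lfloor r/2\rfloor$ has hinge risk zero. Hence $\mathrm{OPT}_{r(s+1)}=0$.

Running times count operations on real numbers. Square roots, evaluations of $\Phi$, $\Phi^{-1}$ and $\Phi_2$, and uniform random draws have unit cost.

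## 3. Learning under latent Gaussian copulas

The learner fits a copula from pairs of variables, imputes a latent vector for each example, and regresses the label on features of that vector. We begin with the features, which are the main new ingredient.

### 3.1. Approximation of boxes

Let $W$ be any $d\times d$ matrix whose rows $w_1,\dots,w_d$ are unit vectors. A *$W$-box* is a set

$$
B=\{z\in\mathbb R^d:\langle w_j,z\rangle\in I_j\text{ for all }j\},
$$

where the $I_j$ are intervals. For $T\subseteq[d]$, let $V_T=\operatorname{span}\{w_j:j\in T\}$. Write $\Pi_T$ and $\Pi_T^\perp$ for the orthogonal projections onto $V_T$ and $V_T^\perp$. Set

$$
\kappa=4\log(4d),\quad k=\lceil\log_2(2/\varepsilon)\rceil,\quad L=k\kappa,\quad
\delta=\frac{1}{10^4\kappa^2L^2},\quad \lambda=\frac{\delta}{6\sqrt\kappa}. \tag{1}
$$

Note that $L\ge\kappa\ge8$.

**Definition 3.1 (feature space).** For each $T$ with $|T|\le L+1$, fix an orthonormal basis of $V_T$. Divide each of its axes into $K=\lceil2(L+1)e^L\rceil$ intervals of equal Gaussian probability, which partitions $V_T$ into cells. The space $\mathcal F(W,\varepsilon)$ is spanned by all functions

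$$
z\mapsto \mathbf 1\{\Pi_Tz\in C\}\,p(z),
$$

where $T$ is such a set, $C$ is one of its cells, and $p$ is a monomial of degree at most $m=\lceil4L/\lambda^2\rceil$.

**Theorem 3.1.** *The number of functions in Definition 3.1 is at most $\exp(O(\log^{11}d\,\log^5(1/\varepsilon)))$, uniformly in $W$. Every $W$-box $B$ satisfies*

$$
\min_{p\in\mathcal F(W,\varepsilon)}\|\mathbf 1_B-p\|_{L^1(\gamma)}\le\varepsilon .
$$

The theorem rests on the following inequality.

**Proposition 3.2 (relative noise stability).** *Let $B$ be a $W$-box with $\gamma(B)\ge e^{-L}$. There is a set $T$ with $|T|\le L+1$ such that, for $v=\lambda\Pi_T^\perp\zeta$ with $\zeta\sim\gamma$,*

$$
E\,\gamma\big(B\,\triangle\,(B-v)\big)\le\tfrac12\gamma(B).
$$

Known bounds on the surface area [17, 21] and the convex influence [5] of polytopes control such errors in absolute terms. Here the error is proportional to $\gamma(B)$, even if $\gamma(B)$ is quasipolynomially small. A thin slab shows that some directions must be excluded from the noise for this to hold.

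The relative form can be iterated. The average of the shifted indicators is smooth outside $V_T$, so it is close to the feature space. The remainder is a signed combination of $W$-boxes with at most half the original mass. After $k$ rounds, the remaining mass is at most $\varepsilon/2$.

### 3.2. Threshold and correlation estimation

After an initial discretization, each variable takes values in $[q]$. The model is then described by $\Sigma$ and by thresholds $-\infty=\Gamma_j^0\le\dots\le\Gamma_j^q=\infty$, with $X_j=a$ when $\Gamma_j^{a-1}<Z_j\le\Gamma_j^a$. Denote the law of $X$ by $P_{\Gamma,\Sigma}$.

We use the two-step polychoric scheme of Olsson [22], which Göbler, Miloschewski, Drton and Mukherjee [12] apply to high-dimensional copulas with any number of levels. Let $\hat F_j$ and $\hat F_{jl}$ be the univariate and bivariate empirical distribution functions. First put $\hat\Gamma_j^a=\Phi^{-1}(\hat F_j(a))$.

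Rare categories may leave a correlation nearly unidentified. In the second step we therefore use intervals in place of point estimates. For a tolerance $\xi$, choose a correlation matrix $\hat\Sigma$ such that

$$
\hat\Sigma\succeq\xi^2I,\qquad
\big|\Phi_2(\hat\Gamma_j^a,\hat\Gamma_l^b;\hat\Sigma_{jl})-\hat F_{jl}(a,b)\big|\le4\xi\quad\text{for all }j<l\text{ and }a,b. \tag{2}
$$

Since $\Phi_2$ is nondecreasing in $\rho$, this is a convex feasibility problem.

**Lemma 3.3.** *Let $\eta,\alpha\in(0,1)$ and $\xi=\eta/(8d^2q^2)$. Given $O(\xi^{-2}\log(dq/\alpha))$ observations from any $P_{\Gamma,\Sigma}$, with probability at least $1-\alpha$ a solution of (2) is found in time polynomial in $d$, $q$ and the sample size, and*

$$
\mathrm{TV}(P_{\Gamma,\Sigma},P_{\hat\Gamma,\hat\Sigma})\le\eta .
$$

### 3.3. Imputing the latent vector

Learning on a randomly drawn preimage of the input goes back to Furst, Jackson and Smith [11]; see also [4, 10]. We draw the preimage with a data augmentation chain in the style of Albert and Chib [1].

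**Lemma 3.4.** *Let $\hat\Sigma\succeq\xi^2I$ be a correlation matrix, and let $(X,Z)$ follow the model $(\hat\Gamma,\hat\Sigma)$. There is a map $\hat Z(x,\omega)$, with a random seed $\omega$ independent of $X$, such that $(X,\hat Z(X,\omega))$ is within total variation distance $\eta$ of $(X,Z)$. It is computable in time $\operatorname{poly}(d,1/\xi,\log(1/\eta))$.*

### 3.4. Learning guarantees

Put $\varepsilon_0=\varepsilon/20$. Let $M$ be the bound of Theorem 3.1 on the number of features at accuracy $\varepsilon_0/s$. Set $n=\lceil C_0M/\varepsilon_0^2\rceil$ for a large absolute constant $C_0$, and $\eta=\varepsilon_0/(n+s)$. One run of the learner has five steps.

1. Draw $n_0=\lceil4ds/\varepsilon_0\rceil$ examples. For each $j$, partition $\mathbb R$ into the observed values of $X_j$ and the open intervals that remain. From now on, replace $X_j$ by the rank $\tilde X_j\in[q]$ of the part containing it, where $q=2n_0+1$.
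2. Fit $(\hat\Gamma,\hat\Sigma)$ to fresh copies of $\tilde X$ by Lemma 3.3, with accuracy $\eta$ and failure probability $\varepsilon_0$. If no solution is found, take $\hat\Sigma=I$. Factor $\hat\Sigma=WW^\top$.
3. Draw $n$ fresh examples and independent seeds, and compute $z_i=W^{-1}\hat Z(\tilde X^{(i)},\omega_i)$.
4. Minimize $n^{-1}\sum_iH(Y_i,p(z_i))$ to within $\varepsilon_0$ over $p\in\mathcal F(W,\varepsilon_0/s)$, subject to $\sum_ip(z_i)^2\le R^2$, where $R=n(s+1)/\varepsilon_0$. Choose $t\in[0,1]$ to minimize the training error of $\mathbf 1\{p>t\}$.
5. Draw one more seed $\omega_0$ and return $h(x)=\mathbf 1\{p(W^{-1}\hat Z(\tilde x,\omega_0))>t\}$.

Step 4 is the hinge-loss version of the $L^1$ regression method of [15]. The full algorithm repeats the run and selects a classifier on a validation sample.

**Theorem 3.5.** *Let $X$ follow any latent Gaussian copula model, let $Y\in\{0,1\}$ be arbitrary, and let $\alpha\in(0,1/2]$. Given $s,\varepsilon,\alpha$ and independent examples, the algorithm returns with probability at least $1-\alpha$ a classifier $h$ with*

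$$
P(h(X)\ne Y)\le\mathrm{OPT}_s+\varepsilon .
$$

*Its sample size and running time are at most*

$$
\exp\!\big(O(\log^{11}d\,\log^5(s/\varepsilon))\big)\cdot\operatorname{poly}(\log(1/\alpha)).
$$

*All implied constants are absolute.*

Cases I–III give the following consequence.

**Corollary 3.6.** *Under every latent Gaussian copula, time $\exp(\operatorname{polylog}(ds/\varepsilon))$ suffices to agnostically learn decision trees with $s$ leaves. It also suffices to PAC learn DNFs with $s$ terms, and majority votes of at most $s$ trees with $s$ leaves each.*

We have not optimized the exponents. A polynomial bound would require a new kind of algorithm: the family contains the uniform distribution on the cube, under which statistical query algorithms need time $d^{\Omega(\log d)}$ for polynomial-size DNFs and decision trees [3].

## 4. Comparison with the low-degree algorithm

The results of [2, 4, 10, 19] approximate the target by a low-degree polynomial in the observed variables. No such approximation is available here. The following is a Gaussian counterpart of a lower bound of Feldman and Kothari [9].

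**Proposition 4.1.** *Let $X_j=\mathbf 1\{Z_j>0\}$, where every off-diagonal entry of $\Sigma$ equals $\log d/(1+\log d)$. For all sufficiently large $d$, every polynomial $p$ of degree at most $d^{1/9}$ satisfies*

$$
E\big|p(X)-\mathbf 1\{X_1=\dots=X_d=0\}\big|>\frac1{200}.
$$

## 5. Conclusion

DNFs and decision trees remain learnable in quasipolynomial time under arbitrary latent Gaussian dependence and arbitrary ordered marginals. The reason is geometric. Once a few thin directions are set aside, a Gaussian polytope with few facets is stable under noise relative to its own measure.

Our guarantee is fully agnostic for trees. For DNFs with noisy labels, it is stated in terms of the hinge risk, which can exceed the misclassification risk when terms overlap. For unrestricted correlation matrices, agnostic learning of DNFs and learning of deeper circuits remain open.

# Supplementary Materials

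## A. Proof of Proposition 3.2

We use two classical results.

- *Prékopa's theorem* [25]. If $f(x,y)$ is log-concave, then so is $x\mapsto\int f(x,y)\,dy$.
- *Talagrand's inequality* [26]. For every probability measure $\mu$ on $\mathbb R^d$, there is a coupling of $z\sim\gamma$ and $z'\sim\mu$ with $E|z-z'|^2\le2\,\mathrm{KL}(\mu\|\gamma)$.

In this section $z\sim\gamma$. Closing the intervals changes a $W$-box by a null set, so we take $B$ to be closed. It is then defined by at most $2d$ constraints

$$
S_i(z):=\theta_i-\langle u_i,z\rangle\ge0,\qquad u_i\in\{\pm w_1,\dots,\pm w_d\}.
$$

Assume $\gamma(B)\ge e^{-L}$, and let $c=E[z\mid z\in B]$.

### A.1. The barycenter

**Lemma A.1.** *The following hold.*

*(a) $|c|^2\le2L$.*

*(b) $B$ contains the ball of radius $e^{-L}$ about $c$.*

*(c) There is a set $T$ with $|T|\le L+1$ such that $S_i(c)\ge|\Pi_T^\perp u_i|/6$ for all $i$.*

*(d) $\gamma(B-v)\le\gamma(B)e^{\langle c,v\rangle}$ for all $v\in\mathbb R^d$.*

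*Proof.* (a) By Jensen's inequality,
$$
e^{|c|^2}\le E[e^{\langle c,z\rangle}\mid z\in B]\le e^{L+|c|^2/2}.
$$

(b) Given $z\in B$, the variable $S_i(z)$ is nonnegative and has density at most $e^L/\sqrt{2\pi}$. Its mean $S_i(c)$ is therefore at least $\sqrt{2\pi}\,e^{-L}/2\ge e^{-L}$.

(c) Select constraints greedily. As long as some constraint has $S_i(c)<\sigma_i/6$, where $\sigma_i$ is the distance from $u_i$ to the span of the normals already selected, select it and record $\sigma_i$. By (b), each recorded $\sigma_i$ is positive. The selected normals are thus linearly independent, and the process stops after some number $l$ of steps. Their indices form the set $T$, and it remains to bound $l$.

Suppose $l\ge1$, and consider the vector of the $l$ selected values $S_i(z)/\sigma_i$. In Gram–Schmidt coordinates, it is an affine image of a standard Gaussian vector in $\mathbb R^l$. The linear part is triangular with diagonal entries $\pm1$, so the density is at most $(2\pi)^{-l/2}$.

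Given $z\in B$, its entries are nonnegative and their sum has mean at most $l/6$. With conditional probability at least $1/2$, it therefore lies in the simplex $\{x\ge0:\sum_ix_i\le l/3\}$. This simplex has volume $(l/3)^l/l!\le(e/3)^l$. Hence
$$
\tfrac12e^{-L}\le\Big(\frac{e}{3\sqrt{2\pi}}\Big)^l\le e^{-l},
$$
and $l\le L+1$.

(d) The function $v\mapsto\log\gamma(B-v)$ is concave by Prékopa's theorem, and its gradient at zero is $c$. ∎

### A.2. Projection onto a box

Let $Q$ be a nonempty closed $W$-box. Let $\pi(z)$ be the point of $Q$ nearest to $z$, and put $r(z)=z-\pi(z)$. We recall the standard description of this projection.

Space is partitioned into finitely many convex pieces, one for each nonempty face $F$ of $Q$. The piece for $F$ is the sum of the relative interior of $F$ and its normal cone. On this piece, $\pi$ is the orthogonal projection onto the affine hull of $F$. The directions orthogonal to that hull are spanned by the normals of the constraints that are tight on all of $F$.

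Consequently, each piece has a set $T(z)\subseteq[d]$, indexing linearly independent vectors, such that $r(z)\in V_{T(z)}$ and $r$ is affine on the piece with linear part $\Pi_{T(z)}$. Put $\nu(z)=|T(z)|$.

**Lemma A.2.** *We have $E\,\nu(z)=E\langle z,r(z)\rangle\le1+\kappa\,E|r(z)|^2$.*

*Proof.* The map $r$ is Lipschitz and has divergence $\nu$ almost everywhere. The equality is therefore Gaussian integration by parts, as in the degrees-of-freedom formula of Meyer and Woodroofe [20].

For a fixed set $T$ indexing linearly independent vectors, $E\exp(|\Pi_Tz|^2/4)=2^{|T|/2}$. Summing over all such sets gives
$$
E\exp\!\Big(\tfrac14|\Pi_{T(z)}z|^2-\nu(z)\log(\sqrt2\,d)\Big)\le\sum_{T\subseteq[d]}d^{-|T|}\le e .
$$
Write $a=E\,\nu(z)$. Jensen's inequality yields $E|\Pi_{T(z)}z|^2\le4+4a\log(\sqrt2\,d)$, which is at most $\kappa a$ if $a\ge1$. In that case, by Cauchy–Schwarz,
$$
a^2=\big(E\langle\Pi_{T(z)}z,r(z)\rangle\big)^2\le\kappa a\,E|r(z)|^2 .
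$$
Thus $a\le\max\{1,\kappa E|r(z)|^2\}$. ∎

### A.3. Shrinking toward the barycenter

For $0<t\le1$, let $B_t=c+t(B-c)$. This is a closed $W$-box that contains $c$.

**Lemma A.3.** *With $\delta$ as in (1), $\gamma(B_{1-\delta})\ge\frac{15}{16}\gamma(B)$.*

*Proof.* Put $t_0=1-1/(4\kappa)$ and $t_1=1-1/(8\kappa)$. We bound the distance to $B_{t_0}$, deduce a crude lower bound on $\gamma(B_{t_1})$, and then interpolate.

*Step 1: distance.* Let $r_t$ be the residual of the projection onto $B_t$, and let $D(t)=E|r_t(z)|^2$. Talagrand's inequality, applied to $\gamma$ conditioned on $B$, gives $D(1)\le2L$.

We have $|r_t(z)|^2=t^2\operatorname{dist}((z-c)/t,B-c)^2$. The squared distance to a closed convex set is continuously differentiable, with gradient twice the residual. Hence
$$
\frac{\partial}{\partial t}|r_t(z)|^2=\frac2t\big(|r_t(z)|^2-\langle r_t(z),z-c\rangle\big).
$$
Since $|r_t(z)|\le|z-c|$, we may differentiate under the expectation. For $t\ge1/2$, Lemmas A.2 and A.1(a) give
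$$
-D'(t)\le\frac2t\Big(1+\kappa D(t)+|c|\sqrt{D(t)}-D(t)\Big)\le4\Big(1+\kappa D(t)+\frac L2\Big)\le4\kappa\,(D(t)+L).
$$
Integrating from $t_0$ to $1$ yields $D(t_0)+L\le e\,(D(1)+L)\le3eL$. Thus $D(t_0)\le8L$.

*Step 2: measure.* Let $\pi$, $r$ and $\nu$ refer to $Q=B_{t_0}$. By Lemma A.2, $E\,\nu\le9\kappa L$. By Markov's inequality, the set
$$
\mathcal E=\{z:\nu(z)\le36\kappa L,\ |r(z)|^2\le32L\}
$$
has $\gamma(\mathcal E)\ge1/2$.

Put $\beta=e^{-2L}$ and $\Psi(z)=\pi(z)+\beta r(z)$. Since $\pi(\Psi(z))=\pi(z)$, the map $\Psi$ is injective. On each piece of the partition it is affine, with determinant $\beta^{\nu(z)}$.

As $c\in Q$, we have $\langle c-\pi(z),r(z)\rangle\le0$, and so $\langle z,r\rangle\ge|r|^2-|c||r|$. Writing $\Psi(z)=z-(1-\beta)r$, we obtain
$$
|\Psi(z)|^2-|z|^2\le(1-\beta)\big(2|c||r|-|r|^2\big)\le|c|^2\le2L .
$$
A change of variables on each piece now gives
$$
\gamma(\Psi(\mathcal E))\ge\tfrac12\,\beta^{36\kappa L}e^{-L}\ge e^{-73\kappa L^2}.
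$$

Every point of $\Psi(\mathcal E)$ is within distance $\beta\sqrt{32L}$ of $B_{t_0}$. Since $L\ge\kappa\ge8$, this distance is at most $e^{-L}/(8\kappa)$. By convexity, $B_{t_1}=B_{t_0}+(B-c)/(8\kappa)$. Lemma A.1(b) therefore implies $\Psi(\mathcal E)\subseteq B_{t_1}$, and $\gamma(B_{t_1})\ge e^{-73\kappa L^2}$.

*Step 3: interpolation.* The set $\{(t,z):0<t\le1,\ z\in B_t\}$ is convex. By Prékopa's theorem, $\log\gamma(B_t)$ is concave in $t$. Hence
$$
\log\gamma(B_{1-\delta})\ge(1-8\kappa\delta)\log\gamma(B)+8\kappa\delta\log\gamma(B_{t_1})\ge\log\gamma(B)-584\,\kappa^2L^2\delta .
$$
Finally, $584\,\kappa^2L^2\delta=0.0584$ and $e^{-0.0584}\ge15/16$. ∎

### A.4. Conclusion of the proof

Take $T$ from Lemma A.1(c), and let $v=\lambda\Pi_T^\perp\zeta$ be independent of $z$. If $z\in B_{1-\delta}$, then for all $i$,
$$
S_i(z)\ge\delta S_i(c)\ge\frac\delta6|\Pi_T^\perp u_i|=\sqrt\kappa\,\lambda|\Pi_T^\perp u_i| .
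$$
The variable $\langle u_i,v\rangle$ is centered Gaussian with standard deviation $\lambda|\Pi_T^\perp u_i|$. For each such $z$, a union bound gives
$$
P_v(z+v\notin B)\le2d\,e^{-\kappa/2}=\frac1{8d}\le\frac1{16}.
$$
Together with Lemma A.3, this shows that
$$
P(z\in B,\ z+v\in B)\ge(15/16)^2\gamma(B)\ge\tfrac78\gamma(B).
$$
By Lemma A.1(a) and (d),
$$
P(z+v\in B)\le\gamma(B)\,Ee^{\langle c,v\rangle}\le\gamma(B)e^{\lambda^2L}\le\tfrac54\gamma(B).
$$
Therefore $E\,\gamma(B\triangle(B-v))\le(1+\frac54-\frac74)\gamma(B)=\frac12\gamma(B)$. ∎

## B. Proof of Theorem 3.1

There are at most $(d+1)^{L+1}K^{L+1}(d+1)^m$ features, and $m=O(\kappa^5L^5)=O(\kappa^{10}k^5)$. This gives the stated count. Write $\mathcal F=\mathcal F(W,\varepsilon)$.

**Lemma B.1.** *Let $B$ be a $W$-box, let $|T|\le L+1$, and put $f(z)=E_\zeta\mathbf 1_B(z+\lambda\Pi_T^\perp\zeta)$. Then $f$ is within $2e^{-L}$ of $\mathcal F$ in $L^1(\gamma)$.*

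*Proof.* Write $z=(x,y)\in V_T\times V_T^\perp$. Let $\mathsf E_i$ average a function over the grid interval containing the $i$th coordinate of $x$, and let $\mathsf E$ be the product of these operators. Each is a contraction of $L^1(\gamma)$.

A convex set meets every line in an interval. On each line parallel to the $i$th axis, $\mathsf E_i$ therefore changes its indicator on at most two grid intervals. The resulting $L^1$ error is at most $2/K$. Apply this to the translates of $B$, telescope over $i$, and average over $\zeta$. This gives
$$
\|f-\mathsf Ef\|_1\le2(L+1)/K\le e^{-L}.
$$

On a cell $C$, we have $\mathsf Ef(x,y)=E\,f_C(y+\lambda\zeta')$, where $f_C$ takes values in $[0,1]$ and $\zeta'$ is standard Gaussian on $V_T^\perp$. Put $\rho=(1+\lambda^2)^{-1/2}$ and $\tilde f_C(y)=f_C(y/\rho)$. Then
$$
\mathsf Ef(x,y)=E\,\tilde f_C\big(\rho y+\sqrt{1-\rho^2}\,\zeta'\big).
$$
This is the Ornstein–Uhlenbeck operator applied to $\tilde f_C$. It multiplies the Hermite component of degree $j$ by $\rho^j$. Truncation at degree $m$ thus has $L^2$ error at most $\rho^m\le e^{-\lambda^2m/4}\le e^{-L}$. Truncating on every cell produces a member of $\mathcal F$. ∎

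By the Hahn–Banach theorem, it suffices to show that $|E[u\mathbf 1_B]|\le\varepsilon$ for every measurable $u$ with $|u|\le1$ and $E[up]=0$ for all $p\in\mathcal F$. Fix such a function $u$. We prove by induction on $i\ge0$ that

$$
|E[u\mathbf 1_B]|\le2^{-i}\gamma(B)+(5d)^ie^{-L}\qquad\text{for every }W\text{-box }B. \tag{3}
$$

This is clear for $i=0$. It is also clear for any $i$ when $\gamma(B)<e^{-L}$.

Suppose that (3) holds for $i$, and let $\gamma(B)\ge e^{-L}$. Take $T$ and $v$ from Proposition 3.2, and $f$ as in Lemma B.1. Then
$$
\mathbf 1_B=f+E_v\big[\mathbf 1_{B\setminus(B-v)}-\mathbf 1_{(B-v)\setminus B}\big].
$$
The translate $B-v$ is a $W$-box. Moreover, a difference of two $W$-boxes is a disjoint union of at most $2d$ of them. To see this, classify its points by the first $j$ for which $\langle w_j,z\rangle$ lies outside the interval of the second box, and by the side on which it lies.

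For each $v$, apply (3) to the resulting boxes, of which there are at most $4d$. By Fubini's theorem, Lemma B.1 and Proposition 3.2,
$$
\begin{aligned}
|E[u\mathbf 1_B]|&\le2e^{-L}+2^{-i}E_v\,\gamma\big(B\triangle(B-v)\big)+4d(5d)^ie^{-L}\\
&\le2^{-(i+1)}\gamma(B)+(5d)^{i+1}e^{-L}.
\end{aligned}
$$
This proves (3). Since $e^\kappa\ge10d$, we have $(5d)^ke^{-L}\le2^{-k}$. Taking $i=k$ gives $|E[u\mathbf 1_B]|\le2\cdot2^{-k}\le\varepsilon$. ∎

## C. Proofs of Lemmas 3.3 and 3.4

We first show that bivariate margins control the joint law.

**Lemma C.1.** *For any thresholds $\Gamma$ and any correlation matrices $\Sigma,\Sigma'$,*
$$
\mathrm{TV}(P_{\Gamma,\Sigma},P_{\Gamma,\Sigma'})\le2\sum_{j<l}\sum_{a,b=1}^{q-1}\big|\Phi_2(\Gamma_j^a,\Gamma_l^b;\Sigma_{jl})-\Phi_2(\Gamma_j^a,\Gamma_l^b;\Sigma'_{jl})\big| .
$$

*Proof.* Both sides are continuous in the matrices, so we may assume that these are positive definite. Let $p_t$ be the centered Gaussian density with covariance $\Sigma^t=(1-t)\Sigma+t\Sigma'$. Plackett's identity [24] states that
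$$
\partial_tp_t=\sum_{j<l}(\Sigma'_{jl}-\Sigma_{jl})\,\partial_j\partial_lp_t .
$$
In two dimensions it gives $\partial_\rho\Phi_2=\phi_2$.

Let $u(z)$ indicate that the discretization of $z$ lies in a given subset of $[q]^d$. With the other coordinates fixed, $u$ is constant on the grid rectangles in $(z_j,z_l)$. Integrating $u\,\partial_j\partial_lp_t$ over these rectangles gives a sum of the values of $p_t$ at the finite grid points, with coefficients in $[-2,2]$. Integrating out the other coordinates yields
$$
\Big|\int u\,\partial_j\partial_lp_t\Big|\le2\sum_{a,b}\phi_2(\Gamma_j^a,\Gamma_l^b;\Sigma^t_{jl}).
$$
Multiply by $|\Sigma'_{jl}-\Sigma_{jl}|$, sum over pairs, and integrate over $t\in[0,1]$. ∎

**Proof of Lemma 3.3.** By Hoeffding's inequality, with probability at least $1-\alpha$ all values of $\hat F_j$ and $\hat F_{jl}$ are within $\xi$ of their expectations. On this event $|\Phi(\hat\Gamma_j^a)-\Phi(\Gamma_j^a)|\le\xi$. It follows that
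$$
\mathrm{TV}(P_{\Gamma,\Sigma},P_{\hat\Gamma,\Sigma})\le dq\xi,\qquad
\big|\Phi_2(\hat\Gamma_j^a,\hat\Gamma_l^b;\Sigma_{jl})-\hat F_{jl}(a,b)\big|\le3\xi .
$$

Since $\phi_2\le1/(2\pi\sqrt{1-\rho^2})$, changing $\rho$ by $\Delta$ changes $\Phi_2$ by at most $\sqrt{|\Delta|}/2$. Consider $(1-2\xi^2)\Sigma+2\xi^2I$, and perturb its off-diagonal entries symmetrically by at most $\xi^2/d$. The result has smallest eigenvalue at least $\xi^2$, and differs from $\Sigma$ entrywise by at most $3\xi^2$. It therefore satisfies (2).

The feasible set thus contains a cube of side $2\xi^2/d$ in the off-diagonal coordinates. A violated constraint gives a separating hyperplane, by semidefiniteness or by monotonicity of $\Phi_2$. The ellipsoid method [13] then finds a feasible point in polynomial time.

For any feasible $\hat\Sigma$, each summand in Lemma C.1, taken with thresholds $\hat\Gamma$, is at most $7\xi$. The total distance is at most $dq\xi+7d^2q^2\xi\le\eta$. ∎

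**Proof of Lemma 3.4.** Put $\tau^2=\xi^2/2$. Write $Z=U+\tau G$, with independent $U\sim N(0,\hat\Sigma-\tau^2I)$ and $G\sim\gamma$. The matrix $A=I-\tau^2\hat\Sigma^{-1}$ has its eigenvalues in $[1/2,1-\tau^2/d]$. Two conditional laws are explicit.

- Given $(X,U)$, the $Z_j$ are independent. Each is $N(U_j,\tau^2)$ truncated to the interval specified by $X_j$.
- Given $(X,Z)$, the vector $U$ is $N(AZ,\tau^2A)$.

Start from $U^0=0$ and alternate the two updates to obtain $Z^1,U^1,Z^2,\dots$. Implement the first by applying quantile functions to uniform variables, and the second by adding Gaussian noise to $AZ$. These random inputs form the seed $\omega$. If $x$ has probability zero under the model, return $0$.

A fixed quantile $Q(u)$ of $N(u,\tau^2)$ truncated to an interval $J$ is 1-Lipschitz in $u$. Indeed, $Q(u)$ is nondecreasing by the monotone likelihood ratio property. Also, $Q(u)-u$ is a quantile of $N(0,\tau^2)$ truncated to $J-u$, so it is nonincreasing.

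Run a second chain $(\bar Z^i,\bar U^i)$ with the same seed, starting from $\bar U^0=U$. Jointly with $X$, it has the model law at every step. The first update does not increase the distance between the chains, and the second multiplies it by at most $1-\tau^2/d$. Hence
$$
E|Z^i-\bar Z^i|\le\sqrt d\,e^{-(i-1)\tau^2/d}.
$$
The laws $N(Az,\tau^2A)$ and $N(A\bar z,\tau^2A)$ are within total variation distance $|z-\bar z|/\tau$. The law of $(X,U^i)$, and hence that of $(X,Z^{i+1})$, is therefore within $\tau^{-1}\sqrt d\,e^{-(i-1)\tau^2/d}$ of its model counterpart. Return $Z^{i+1}$ for $i=1+\lceil d\tau^{-2}\log(\sqrt d/(\tau\eta))\rceil$. ∎

## D. Proof of Theorem 3.5

Fix $g\in\mathcal G_s$ with hinge risk at most $\mathrm{OPT}_s+\varepsilon_0$. We bound the expected error of one run.

*Discretization.* Choose a representative point in each part from Step 1. Let $\tilde g(\tilde x)$ be the value of $g$ at the representatives. It is a combination of boxes in $[q]^d$ with total weight at most $s$.

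The indicator of a box can change only if some $X_j$ lies in an open part containing an endpoint $e$ of the box's $j$th interval. In that case, among itself and the $n_0$ sampled values, $X_j$ is the unique smallest value that is at least $e$, or the unique largest that is at most $e$. By exchangeability, this has probability at most $2/(n_0+1)$. Averaging also over Step 1, we obtain
$$
E|g(X)-\tilde g(\tilde X)|\le\frac{4ds}{n_0+1}\le\varepsilon_0. \tag{4}
$$
Each $\tilde X_j$ is a nondecreasing function of $Z_j$. Given Step 1, the law of $\tilde X$ is therefore of the form $P_{\Gamma,\Sigma}$, and Lemma 3.3 applies.

*An ideal experiment.* Condition on Steps 1 and 2, and suppose that the fit succeeded. Draw $(\tilde X,Z)$ from the fitted model and put $z=W^{-1}Z$. Draw $Y$ from the true conditional law of the label given $\tilde X$, independently of $Z$ given $\tilde X$. Where that law is undefined, choose it arbitrarily. Write $E^*$ for expectation in this experiment.

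By Lemmas 3.3 and 3.4, an actual triple $(\tilde X,z,Y)$ is within total variation distance $2\eta$ of an ideal one. Replacing the $n$ training triples and one test triple, with seed $\omega_0$, by ideal ones changes the probability of a test error by at most $2\eta(n+1)\le2\varepsilon_0$. Since $H(Y,\tilde g)\le s+1$, we also have
$$
E^*H(Y,\tilde g(\tilde X))\le E\,H(Y,\tilde g(\tilde X))+\varepsilon_0. \tag{5}
$$

*Regression.* In the ideal experiment $z\sim\gamma$, and the rows of $W$ are unit vectors. The variable $\tilde g(\tilde X)$ is a combination of indicators of $W$-boxes with total weight at most $s$. Theorem 3.1 gives $p^*\in\mathcal F(W,\varepsilon_0/s)$ with $E^*|p^*(z)-\tilde g(\tilde X)|\le\varepsilon_0$.

In particular, $E^*|p^*|\le s+1$. By Markov's inequality, $\sum_i|p^*(z_i)|\le R$ except with probability $\varepsilon_0$, and then $p^*$ is feasible in Step 4.

For $t$ uniform on $[0,1]$, any real $a$ and any $y\in\{0,1\}$, we have $P_t(\mathbf 1\{a>t\}\ne y)\le H(y,a)$. The best threshold therefore has training error at most the empirical hinge risk. Since $H$ is 1-Lipschitz, the expected training error is at most
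$$
E^*H(Y,p^*(z))+2\varepsilon_0\le E^*H(Y,\tilde g(\tilde X))+3\varepsilon_0 .
$$
The classifiers $\mathbf 1\{p>t\}$ form a class of VC dimension at most $M+1$. For such a class, the expected maximal gap between training and population error is $O(\sqrt{M/n})$ [6]. This is at most $\varepsilon_0$ when $C_0$ is large.

*Collecting terms.* Regression contributes $4\varepsilon_0$, and the passage to the ideal experiment contributes $2\varepsilon_0$. The choice of $g$, inequalities (4) and (5), and failure of the fit contribute $\varepsilon_0$ each. One run therefore has expected error at most $\mathrm{OPT}_s+\varepsilon/2$.

As $\mathrm{OPT}_s\le1$, Markov's inequality shows that a run has error at most $\mathrm{OPT}_s+3\varepsilon/4$ with probability at least $\varepsilon/8$. Perform $\lceil8\varepsilon^{-1}\log(2/\alpha)\rceil$ independent runs. Using a validation sample, estimate all their errors to within $\varepsilon/8$, with failure probability $\alpha/2$. The empirically best classifier has the claimed guarantee.

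*Running time.* In Step 4, the vector $(p(z_i))_{i\le n}$ ranges over a ball of radius $R$ in an explicitly given subspace of $\mathbb R^n$. The objective is convex and 1-Lipschitz in this vector. Projected subgradient descent reaches accuracy $\varepsilon_0$ in $O(R^2/\varepsilon_0^2)$ iterations, and $p$ is recovered from a linear system. The other steps take time polynomial in $M$, $d$, $s$ and $1/\varepsilon$ by Lemmas 3.3 and 3.4. The bound $M$ does not depend on $W$, so the choice of $\eta$ in terms of $M$ is not circular. Theorem 3.1 gives the stated total. ∎

## E. Proof of Proposition 4.1

Put $a=\sqrt{\log d}\ge1$. We may write $Z_j=(aG_0+G_j)/\sqrt{1+a^2}$ with independent standard Gaussians $G_0,\dots,G_d$. Given $\theta=\Phi(aG_0)$, the $X_j$ are independent Bernoulli$(\theta)$ variables. The density of $\theta$ at $\Phi(u)$ is $\phi(u/a)/(a\phi(u))\ge1/a$.

Suppose that $p$ has degree $r\le d^{1/9}$ and error at most $1/200$. Then $\bar p(\theta)=E[p(X)\mid\theta]$ is a polynomial of degree at most $r$, and
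$$
E\big|\bar p(\theta)-(1-\theta)^d\big|\le1/200. \tag{6}
$$
In particular, $\int_0^1|\bar p|\le2a$.

Markov's inequality for polynomials states that $\sup|f'|\le2(\deg f)^2\sup|f|$ on $[0,1]$. Applying it twice to $\theta\mapsto\int_0^\theta\bar p$ gives $\sup|\bar p'|\le8a(r+1)^4$. For large $d$, the oscillation of $\bar p$ on $[0,d^{-1/2}]$ is thus at most $1/4$.

The function $(1-\theta)^d$ is at least $3/4$ on $J_1=[0,1/(4d)]$ and at most $1/4$ on $J_2=[2/d,d^{-1/2}]$. It therefore differs from $\bar p$ by at least $1/8$ throughout $J_1$ or throughout $J_2$.

Since $\Phi^{-1}(x)\sim-\sqrt{2\log(1/x)}$ as $x\to0$, we have
$$
P(\theta\in J_1)\to\Phi(-\sqrt2),\qquad P(\theta\in J_2)\to\Phi(-1)-\Phi(-\sqrt2).
$$
Both limits exceed $0.07$. As $0.07/8>1/200$, this contradicts (6) for large $d$. ∎
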